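# Kernel Selection Nearly Matches All Low-Order Query Tests on Symmetric Backgrounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much a two-sample test can gain by learning its kernel. We assume that some mixture of the two distributions, the *background*, is invariant under rotations, signed permutations, or permutations of $d$ coordinates, and that both distributions have bounded density relative to it. Their difference is otherwise arbitrary.

We model training by adaptive queries to low-order statistics, each answered with an adversarial error of up to one null standard deviation. This idealizes gradient training of deep kernels and classifiers. Suppose an algorithm detects the difference in every orientation at a polynomial sample size $n$, using $\exp(d^c)$ queries of order $d^c$. We prove that selecting an MMD kernel from a fixed list then succeeds with $nd^{\epsilon}$ real samples, for any $\epsilon>0$, small enough $c>0$, and large $d$.

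For rotations, the list contains one kernel. For the two permutation groups, it only enumerates a few coordinates and their signs. In general the list depends on the alternative, up to orientation. For the uniform background on the sphere, one explicit radial kernel serves all alternatives. For the uniform background on the cube, an explicit polynomial list of translation-invariant kernels does so against algorithms making polynomially many queries of constant order. The proof rests on a moment inequality for matrix coefficients that needs no bound on their degree.

## 1 Introduction

A two-sample test decides whether two data sets have a common distribution. Tests based on the maximum mean discrepancy (MMD; Gretton et al., 2012) are widely used, and their power depends heavily on the kernel.

Liu et al. (2020), building on Sutherland et al. (2017), proposed putting a deep network inside the kernel and training it on part of the data. They argued that a translation-invariant kernel cannot follow a difference whose shape changes from place to place, and they proved that their training criterion converges uniformly. That result concerns an exact maximizer within one family. It leaves open the question that motivates the method: *which differences can feasible training detect with far fewer samples than a simple kernel?*

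There are two possible sources of gain. Training might exploit the geometry of the pooled data, or it might discover the structure of the difference itself. We isolate the second source by taking a symmetric background, as in many high-dimensional benchmarks, and allowing the difference to be any bounded function. We assume no smoothness, sparsity, polynomial degree, or low-dimensional structure.

In a query model of training, and up to a factor $d^\epsilon$ at polynomial sample sizes, we obtain the following answer.

- With a rotation-invariant background, learning gains nothing over one fixed kernel.
- With a background invariant under permutations or signed permutations, all of the gain is available by guessing a few coordinates and then using a fixed kernel.

Both statements hold for every alternative separately, when its orientation is unknown. They also cover competitors that use statistics of much higher order than the MMD. The lower bounds belong to the query model, while the matching tests run on real samples and have exact level control.

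## 2 MMD Tests on Symmetric Backgrounds

**Two-sample testing.** We observe independent samples $X_1,\dots,X_n\sim\mathbb P$ and $Y_1,\dots,Y_n\sim\mathbb Q$ in a separable metric space $\mathcal X$, and test whether $\mathbb P=\mathbb Q$. Kernels are bounded and positive semidefinite. The squared MMD, $\iint k\,d(\mathbb P-\mathbb Q)\,d(\mathbb P-\mathbb Q)$, has the unbiased estimator
$$\widehat{\mathrm{MMD}}{}^2_u=\frac1{n(n-1)}\sum_{i\ne j}H_{ij},\qquad H_{ij}=k(X_i,X_j)+k(Y_i,Y_j)-k(X_i,Y_j)-k(Y_i,X_j).$$

**Backgrounds.** Let $G$ be the group $O_d$ of orthogonal matrices, $B_d$ of signed permutation matrices, or $S_d$ of permutation matrices. It may act on $\mathcal X$ in any continuous way, so observations can be vectors, point clouds, or graphs on $d$ vertices. We assume:

- **(A)** For some $w\in[0,1]$, the background $\nu=w\mathbb P+(1-w)\mathbb Q$ is $G$-invariant.
- **(B)** $\mathbb P,\mathbb Q\le\Lambda\nu$ for a constant $\Lambda\ge1$.

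If the pooled distribution is invariant ($w=1/2$), then (B) is automatic with $\Lambda=2$. The case $w=1$ compares an invariant $\mathbb P$ with any $\mathbb Q$ of bounded density ratio.

Write $\eta=d(\mathbb P-\mathbb Q)/d\nu$, so that $|\eta|\le\Lambda$, and $(g\eta)(x)=\eta(g^{-1}x)$. Inner products are in $L^2(\nu)$. We identify a kernel with its integral operator. Then $\mathrm{MMD}^2=\langle\eta,k\eta\rangle$, and the Hilbert–Schmidt norm $\|k\|_{\rm HS}$ is the norm in $L^2(\nu\otimes\nu)$. The *orbit* of the alternative is $\{(g\mathbb P,g\mathbb Q):g\in G\}$.

**Averaged kernels.** For $T\subseteq\{1,\dots,d\}$ and $G\in\{B_d,S_d\}$, let $G_T$ be the subgroup fixing the basis vectors $e_i$, $i\in T$. For $G=O_d$, set $G_T=G$ for every $T$. With expectations over Haar measure, define
$$\varphi(g)=\langle\eta,g\eta\rangle,\qquad k_T=\mathbb E_{g\in G_T}[g\eta\otimes g\eta],\qquad \rho_T=\big(\mathbb E_{g\in G_T}\varphi(g)^2\big)^{1/2},\qquad \rho_t=\max_{|T|\le t}\rho_T .$$
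The kernel $k_T$ is the orthogonal projection of $\eta\otimes\eta$ onto the operators commuting with $G_T$. Hence $\langle\eta,k_T\eta\rangle=\|k_T\|_{\rm HS}^2=\rho_T^2$, and
$$\langle\eta,K\eta\rangle\le\rho_T\|K\|_{\rm HS}\quad\text{whenever $K$ commutes with }G_T. \tag{1}$$

Choose $T$ attaining $\rho_t>0$, and let
$$\mathcal K_t=\{(x,y)\mapsto k_T(g^{-1}x,g^{-1}y)/\rho_T:\ g\in G\}.$$
This list can be built from the orbit alone. For $O_d$ it has one member. Otherwise a member is specified by the images of the $e_i$, $i\in T$, so $|\mathcal K_t|\le(2d)^t$.

## 3 Training as a Sequence of Queries

A statistic of the $2n$ observations has *order* $b$ if it is a sum of functions in $L^2(\nu^{2n})$, each involving at most $b$ observations. The dependence on each observation is unrestricted. Write $\mathbb E_0$ and $\mathrm{sd}_0$ for the mean and standard deviation when both samples come from $\nu$. Write $\mathbb E_g$ for the mean under $(g\mathbb P,g\mathbb Q)$.

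**Definition 1.** An *$(n,b,N)$-algorithm* is a randomized algorithm that adaptively chooses at most $N$ statistics $F$ of order $b$. For each it receives a number within $\mathrm{sd}_0(F)$ of the true mean of $F$. It *detects the orbit* if, for all valid ways of answering, it rejects with probability at most $1/3$ under $(\nu,\nu)$ and at least $2/3$ under every $(g\mathbb P,g\mathbb Q)$.

The algorithm may know $\nu$ and the orbit, and its computation between queries is unlimited.

**Deep kernels and classifiers.** Liu et al. maximize $\widehat{\mathrm{MMD}}{}^2_u$ divided by the square root of a variance estimate. The numerator and its partial derivatives have order 2. The variance estimate and its partial derivatives have order 4. A gradient step with $D$ parameters therefore uses $2D+2$ statistics of order at most 4, for any feature map. The statistics in the final permutation test have order 2, and a classifier's loss gradient has order 1.

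Success in every orientation is no extra demand on a fully connected network whose first layer has i.i.d. centered Gaussian weights. Gradient descent is then $O_d$-equivariant and Adam is $B_d$-equivariant, so power is constant along the corresponding orbit (cf. Ng, 2004; Abbe & Boix-Adserà, 2022).

Like other statistical query models, Definition 1 replaces sampling error by worst-case error. Its lower bounds do not apply to all polynomial-time algorithms with access to the raw sample.

**Relationship to other approaches.** Definition 1 is a variant of statistical queries (Kearns, 1998; Feldman et al., 2017) and their multi-sample version (Feldman & Ghazi, 2017). Order is the coordinate degree of Kunisky (2024). It is known that high moments of the overlap $\varphi$ limit both query algorithms and low-degree tests (Brennan et al., 2021), and our Lemma 10 adapts that argument. What we add is that on these groups a large high moment can always be traced to a kernel.

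For rotations, the closest results concern hidden directions and multi-index models (Diakonikolas et al., 2017; Joshi et al., 2025; Latourelle-Vigeant & Misiakiewicz, 2026). The last two papers obtain harmonic thresholds of the same form as our formula on the sphere. The hypercontractive estimate in the last gives another route to moment bounds there. Its authors also announce an extension to compact groups, which we have not seen. For permutations, Yu et al. (2024) identify optimal constant-degree statistics for planted subgraphs.

Our moment inequality is in the spirit of global hypercontractivity (Filmus et al., 2020; Keevash & Lifshitz, 2023), which attributes heavy tails to restrictions of a few coordinates. Ellis et al. (2024) treat compact Lie groups. The constants in those inequalities grow at least exponentially with the degree, whereas ours involves no degree.

Finally, testing with a finite list of kernels is standard practice (Schrab et al., 2023; Biggs et al., 2023). Our results identify a setting in which it loses almost nothing.

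## 4 Selecting Kernels

**Algorithm 1.** *Input:* a finite list $\mathcal K$ of kernels, scaled so that $\|k\|_{\rm HS}=1$; a batch size $m$; error rates $\alpha,\beta\in(0,1)$.

1. Split the data into $R+1$ batches of $m$ pairs $(X_i,Y_i)$, where $R=\lceil8\log(3|\mathcal K|/\beta)\rceil$.
2. Choose the kernel with the largest median of $\widehat{\mathrm{MMD}}{}^2_u$ over the first $R$ batches.
3. Compute its statistic on the last batch. Recompute it $\lceil1/\alpha\rceil$ times, each time swapping the two members of every pair independently with probability $1/2$.
4. Reject if the original value is strictly the largest.

**Proposition 2.** *Algorithm 1 has level at most $\alpha$ for every $\mathbb P=\mathbb Q$. Under (B), suppose some $k\in\mathcal K$ has $\mathrm{MMD}^2\ge\rho>0$. Then the power is at least $1-\beta$ once $m\ge C/\rho$, where $C=C(\Lambda,\alpha,\beta)$. Thus $O(\log(2|\mathcal K|)/\rho)$ samples suffice.*

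This is a routine two-moment argument (cf. Kim et al., 2022). The same list also works in the query model: it detects with $|\mathcal K|$ queries of order 2 whenever $n\ge2$ and $n>16/\rho$.

## 5 Theoretical Analysis

We first state the general result, and then give two settings with explicit kernels.

**Theorem 3.** *Fix $a\ge1$, $\epsilon\in(0,1]$ and $\Lambda$. Put $c=\epsilon/(32(a+1))$, and let $d\ge d_0(a,\epsilon,\Lambda)$. Assume (A) and (B). Let $n\le d^a$, $b\le d^c$ and $N\le\exp(d^c)$ be positive integers, and set*
$$t=\frac{7(a+1)}{\epsilon}\,(b+\log_dN).$$
*Suppose that either*

1. *some $(n,b,N)$-algorithm detects the orbit, or*
2. *some statistic $F$ of order $b$ has $\int_G\mathbb E_gF\,dg-\mathbb E_0F>\mathrm{sd}_0(F)$.*

*Then $\rho_t>d^{-\epsilon}/n$. Consequently Algorithm 1 with the list $\mathcal K_t$ has level at most $\alpha$, and power at least $1-\beta$ on the whole orbit, using*
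$$O_{\Lambda,\alpha,\beta}\big(n\,d^{\epsilon}\log(2|\mathcal K_t|)\big)$$
*samples. Here $|\mathcal K_t|=1$ for $O_d$, and $|\mathcal K_t|\le(2d)^t\le(d^bN)^{14(a+1)/\epsilon}$ for $B_d$ and $S_d$.*

The logarithm is $O(d^c\log d)$, so the total is $O(nd^{2\epsilon})$. For polynomially many queries of constant order, $t$ is a constant. Condition 2 is the usual criterion for a successful low-degree test.

The main ingredient is the following inequality. The definitions of $\varphi$ and $\rho_t$ make sense for a vector in any continuous orthogonal representation of $G$. Let $\|\varphi\|_q$ denote the norm in $L^q(G)$.

**Theorem 4.** *Let $\|\eta\|\le1$ in any such representation of $O_d$, $B_d$ or $S_d$. Let $\gamma\in(0,1/2]$, let $q\ge2$ be even, and let $h\ge1$ be an integer with $8q^2h^2\le d^\gamma$. Then for every $t>0$,*
$$\|\varphi\|_q\le24h\,\max\{\rho_t,\,d^{-t/q}\}^{1-\gamma}+2^{-h/q}.$$

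The left side limits all tests of order at most $q$. The quantity $\rho_t$ on the right is attained by a kernel.

The list $\mathcal K_t$ depends on the orbit and may be hard to evaluate. The next two results remove both drawbacks. In each, $J=\lceil2a\rceil+2$, the dimension $d$ is sufficiently large, and implied constants depend only on $a,\epsilon,\Lambda,\alpha,\beta$.

**The sphere.** Let $Z_j$ be the reproducing kernel of the spherical harmonics of degree $j$. Let $D_j$ be their dimension, and $\eta_j$ the corresponding component of $\eta$. Define
$$k^\circ=\sum_{j=1}^J Z_j/\sqrt{D_j}.$$
This kernel depends only on $\|x-y\|$, and is of the Sobolev type introduced by Giné (1975).

**Proposition 5.** *Assume (A) and (B), with $G=O_d$ and $\nu$ uniform on the unit sphere of $\mathbb R^d$. Then $\rho_t^2=\sum_j\|\eta_j\|^4/D_j$. Whenever the hypotheses of Theorem 3 hold, the MMD test with kernel $k^\circ$ has power at least $1-\beta$ with $O(nd^\epsilon)$ samples.*

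**The cube.** Write $\chi_S(x)=\prod_{i\in S}x_i$ and $\eta=\sum_S\hat\eta(S)\chi_S$. With $d_T=d-|T|$, define
$$k^\circ_T(x,y)=2^{|T|}\,\mathbb 1\{x_T=y_T\}\sum_{\substack{U\subseteq T^c\\ \min(|U|,\,d_T-|U|)\le J}}\binom{d_T}{|U|}^{-1/2}\chi_U(x)\chi_U(y).$$
Like the deep kernels of Liu et al., this is a kernel on features times a radial kernel. Here the features are just selected coordinates. The product depends only on $(x_iy_i)_i$, so it is translation invariant on the cube.

**Proposition 6.** *Assume (A) and (B), with $G=B_d$ and $\nu$ uniform on $\{\pm1\}^d$. Then*
$$\rho_T\le\sum_S\hat\eta(S)^2\binom{d_T}{|S\setminus T|}^{-1/2}. \tag{2}$$
*Suppose an $(n,b,N)$-algorithm with $n,N\le d^a$ and $b\le a$ detects the orbit. Then Algorithm 1 with the list $\{k^\circ_T:|T|\le14a(a+1)/\epsilon\}$ has power at least $1-\beta$ with $O(nd^\epsilon\log d)$ samples, in time polynomial in $d$.*

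**Example.** Fix $j$. Let $f$ be the product of the majority functions of $j$ disjoint sets of $s$ coordinates, with $s$ odd and $js\le d/2$. Take $\mathbb P=(1+f)\nu$ and $\mathbb Q=(1-f)\nu$ on the cube.

A majority has Fourier weight $\Theta(1/s)$ on each singleton, and total weight $O(1/s)$ on the subsets of a set of bounded size. So for bounded $T$ and $i<j$, the weight of $f$ on sets with $|S\setminus T|=i$ is $O(s^{i-j})$. The right side of (2) is therefore $O(\min\{s,\sqrt d\}^{-j})$. For $J\ge j$, the kernel $k_T^\circ$ attains this order, with $T$ either empty or containing one coordinate from each set. The sample complexity for polynomially many queries of constant order is thus $\min\{s,\sqrt d\}^j$, up to $d^\epsilon$.

Two cases show that the form of Theorem 3 is necessary.

- *Selection is needed.* For $s=1$, it uses $O(\log d)$ samples. Any single kernel of unit norm has average $\mathrm{MMD}^2$ over the orbit equal to $\langle k,k_\emptyset\rangle_{\rm HS}=O(d^{-j/2})$.
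- *A computational restriction is needed.* Selecting among the at most $(2d)^{js}$ kernels $gf\otimes gf$ uses $O(s\log d)$ samples. For $s\approx\sqrt d$ and $j\ge2$, this is far below $d^{j/2}$.

## 6 Conclusions

On symmetric backgrounds with bounded density ratios, low-order query training improves on kernel selection by at most $d^\epsilon$ at polynomial sample sizes. Within this model, a larger advantage for a deep kernel over the best such list requires an asymmetric background or prior knowledge of the orientation. Convolutional networks on images have both, so our results are compatible with the experiments of Liu et al. We do not know whether an analogue of Theorem 3 holds for families of alternatives without symmetry.

## A Theoretical Analysis

Appendix A.2 derives the main results from a bound on one level of the representation, which is proved in Appendix A.3. Appendix A.4 treats the tests and their kernels.

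### A.1 Preliminaries

Inequality (1) holds in any orthogonal representation, by the same proof. If $\eta'$ is the projection of $\eta$ onto a $G$-invariant subspace, then applying (1) to $K=k_T(\eta')$ gives
$$\rho_T(\eta')\le\rho_T(\eta). \tag{3}$$
Multiplying a representation by a character $G\to\{\pm1\}$ changes neither $|\varphi|$ nor $\rho_T$.

Let $\Omega=\{\pm e_1,\dots,\pm e_d\}$ for $B_d$, and $\Omega=\{e_1,\dots,e_d\}$ otherwise. Let $V=\mathbb R^\Omega$. The finite groups act on $V$ by permuting $\Omega$, and $O_d$ acts on $V=\mathbb R^d$ as usual. The *level* of an irreducible representation is the least $\ell$ such that it embeds in $V^{\otimes\ell}$.

The next two lemmas are proved in Appendix A.5.

**Lemma 7.** *Let $8h^2\le d$. Each irreducible representation of $G$ either has dimension at least $2^h$, or has level at most $2h$ after multiplication by one of at most four characters $G\to\{\pm1\}$.*

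**Lemma 8.** *Let $z_1,\dots,z_v$ range over a finite set. Give each index a first row and a strictly later last row in $\{1,\dots,q\}$. Let $\mathsf F_r$ be the indices with first row $r$, let $\mathsf L_r$ be those with last row $r$, and let $\mathsf M_r$ be those that start before $r$ and end after it. Suppose $a_r$ depends only on $z_{\mathsf F_r},z_{\mathsf L_r},z_{\mathsf M_r}$, and that for some $A_r\ge0$,*
$$\sum_{z_{\mathsf F_r},\,z_{\mathsf L_r}}a_r^2\le A_r^2\quad\text{for every }z_{\mathsf M_r}.$$
*Then $\sum_z\prod_r|a_r|\le\prod_rA_r$.*

When no $a_r$ depends on $z_{\mathsf M_r}$, this is a case of the inequality of Finner (1992).

### A.2 Main results

**Proposition 9.** *Let $\ell\ge1$, let $q\ge2$ be even, and suppose $s=q\ell$ satisfies $4s^2\le d$. If $\|\eta\|\le1$ and $\eta$ lies in an orthogonal sum of irreducibles of level $\ell$, then*
$$\mathbb E\,\varphi^q\le4\sum_{v\ge1}s^{2v}\min\{\rho_v^q,\,d^{-v}\}.$$

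*Proof of Theorem 4.* Put $\theta=\max\{\rho_t,d^{-t/q}\}\le1$. Decompose the representation into irreducibles. By Lemma 7, those of dimension below $2^h$ fall into at most $4(2h+1)\le12h$ classes, according to character and level. The others form one further class. The function $\varphi$ is the sum of the functions $\varphi'$ belonging to the projections $\eta'$ of $\eta$ onto these classes.

Consider one of the first classes, and multiply by its character. At level 0, $|\varphi'|$ is the constant $\rho_\emptyset(\eta')$, which is at most $\theta$ by (3).

At level $1\le\ell\le2h$ we have $s^2\le d^\gamma/2$, and Proposition 9 applies. For $v\le t$,
$$\min\{\rho_v^q,d^{-v}\}\le\rho_t^{q(1-\gamma)}d^{-\gamma v}.$$
For $v>t$, we have $d^{-v}\le d^{-t(1-\gamma)}d^{-\gamma v}$. By (3), the $v$-th summand is thus at most $2^{-v}\theta^{q(1-\gamma)}$. Hence $\|\varphi'\|_q\le2\theta^{1-\gamma}$.

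For the remaining class, $K=\mathbb E[g\eta'\otimes g\eta']$ is positive semidefinite, has trace at most 1, and commutes with $G$. Each eigenspace with nonzero eigenvalue is a subrepresentation in this class, so it has dimension at least $2^h$. Therefore $\mathbb E\varphi'^2=\langle\eta',K\eta'\rangle\le2^{-h}$. Since $|\varphi'|\le1$, we get $\|\varphi'\|_q\le2^{-h/q}$. Summing over the classes proves the theorem. ∎

**Lemma 10.** *Let $F$ have order $b\le q$, and let $A\subseteq G$ have Haar measure $p>0$. If the average of $\mathbb E_gF-\mathbb E_0F$ over $g\in A$ exceeds $\mathrm{sd}_0(F)$, then $p\le(2n\|\varphi\|_q)^q$.*

*Proof.* Under $(g\mathbb P,g\mathbb Q)$, the sample has density $\prod_{i=1}^{2n}(1+c_i\,g\eta(z_i))$ relative to $\nu^{2n}$. Here $c_i=1-w$ for the first sample and $c_i=-w$ for the second, so $\sum_ic_i^2\le n$. Put
$$\Delta_g=\sum_{1\le|S|\le b}\ \prod_{i\in S}c_i\,g\eta(z_i).$$
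Since $\int\eta\,d\nu=0$, products over different sets $S$ are orthogonal, and those with $|S|>b$ are orthogonal to $F$. Hence
$$\mathbb E_gF-\mathbb E_0F=\langle F-\mathbb E_0F,\Delta_g\rangle,\qquad |\langle\Delta_g,\Delta_{g'}\rangle|\le\sum_{j=1}^b\frac{n^j}{j!}|\varphi(g^{-1}g')|^j .$$

Let $\bar\Delta$ be the average of $\Delta_g$ over $A$. The hypothesis and Cauchy–Schwarz give $\|\bar\Delta\|>1$. For $g,g'$ independent and uniform on $A$, invariance of Haar measure gives $\mathbb E|\varphi(g^{-1}g')|^q\le\|\varphi\|_q^q/p$. By Jensen's inequality,
$$1<\|\bar\Delta\|^2\le\exp\big(n\|\varphi\|_q\,p^{-1/q}\big)-1 .$$
The claim follows because $\log2>1/2$. ∎

*Proof of Theorem 3.* Suppose that $\rho_t\le d^{-\epsilon}/n$. Take $\gamma=8c$ and $h=\lfloor d^{2c}\rfloor$. Let $q$ be the least even integer that is at least $\max\{b,(2/\epsilon)\log_d(2Nd)\}$. Then
$$q\le2+b+\tfrac2\epsilon(2+\log_dN)\le\tfrac7\epsilon(b+\log_dN)=\tfrac{t}{a+1}\le\tfrac{14}{\epsilon}d^c .$$
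For large $d$ it follows that $8q^2h^2\le d^\gamma$ and $h/q\ge\epsilon d^c/28$. Also $d^{-t/q}\le d^{-a-1}\le d^{-\epsilon}/n$.

Apply Theorem 4 to $\eta/\Lambda$. Since $n(d^{-\epsilon}/n)^{1-\gamma}\le d^{-\epsilon+(a+1)\gamma}=d^{-3\epsilon/4}$, for large $d$ we obtain
$$2n\|\varphi\|_q\le2\Lambda^2\big(24\,d^{2c-3\epsilon/4}+d^a2^{-h/q}\big)\le d^{-\epsilon/2}.$$
Lemma 10 with $A=G$ now rules out condition 2.

For condition 1, answer each query by $\mathbb E_0F$ when this is valid, and by its true mean otherwise. Fix the algorithm's random seed. This fixes the at most $N$ queries it makes under $(\nu,\nu)$.

For each of them, apply Lemma 10 to $F$ and the set where $\mathbb E_gF-\mathbb E_0F>\mathrm{sd}_0(F)$, and likewise to $-F$. The set of $g$ for which some null answer is invalid has measure at most $2Nd^{-\epsilon q/2}\le1/d$. For all other $g$, the algorithm behaves exactly as under the null. Its power, averaged over $g$ and the seed, is therefore at most $1/3+1/d<2/3$. This rules out condition 1.

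Thus $\rho_t>d^{-\epsilon}/n$. Every pair in the orbit has $\mathrm{MMD}^2=\rho_t$ for some member of $\mathcal K_t$, and Proposition 2 completes the proof. ∎

### A.3 Moments at a single level (Proposition 9)

**Setup.** Embed each irreducible summand isometrically in $V^{\otimes\ell}$. Then $\eta$ becomes an array $(\eta_I)_{I\in\Omega^\ell}$ of vectors in a Hilbert space $\mathcal H$ on which $G$ acts trivially, with $\sum_I\|\eta_I\|^2\le1$.

Call a tuple in $\Omega$ *proper* if its entries lie on distinct coordinate axes. By minimality of the level, every equivariant map from $V^{\otimes\ell}$ to a lower tensor power annihilates $\eta$. Restriction to a signed diagonal, summation over one position, and contraction are such maps for the respective groups. Therefore:

- **(a)** For the finite groups, $\eta_I=0$ unless $I$ is proper.
- **(b)** For the finite groups, summing $\eta_I$ over any one entry of $I$ gives zero.
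- **(c)** For $O_d$, the trace of $\eta$ over any two positions is zero.

We have $\mathbb E\varphi^q=\|\Pi\eta^{\otimes q}\|^2$, where $\Pi$ projects onto the $G$-invariant vectors. Arrange the $s$ tensor positions, called *slots*, in $q$ rows of length $\ell$. Steps 1–4 treat the finite groups, with $|\Omega|=\sigma d$ and $\sigma\in\{1,2\}$.

**Step 1: removing singletons.** An orbit $O$ of $G$ on $\Omega^{q\times\ell}$ is specified by a partition of the slots into blocks sharing an axis, together with relative signs inside each block. With $v$ blocks,
$$|O|=\sigma^vd(d-1)\cdots(d-v+1)\ge|\Omega|^v/2 .$$
Writing $Z_r$ for row $r$ of an array $Z$, put
$$\Xi(O)=\sum_{Z\in O}\eta_{Z_1}\otimes\dots\otimes\eta_{Z_q},\qquad x(O)=\|\Xi(O)\|^2/|O| .$$
The normalized orbit indicators are an orthonormal basis of invariants, so $\mathbb E\varphi^q=\sum_Ox(O)$.

Suppose $O$ has a block consisting of one slot. By (b), $\Xi(O)=-\sum_{O'}\Xi(O')$. The sum is over the $\sigma(v-1)$ orbits obtained by attaching this slot, with a sign, to another block. Since $|O|=\sigma(d-v+1)|O'|$, Cauchy–Schwarz gives
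$$x(O)\le\frac{v-1}{d-v+1}\sum_{O'}x(O').$$
Each $O'$ arises from at most $s$ orbits $O$, and $s^2/(d-s)\le1/2$. Orbits with a singleton therefore carry at most half of the total. Using (a) as well,
$$\mathbb E\varphi^q\le2\sum_{O\text{ good}}x(O), \tag{4}$$
where an orbit is *good* if each block has at least two slots, all in different rows.

**Step 2: grouping by first and last slots.** The *skeleton* of a good orbit records, for each block, its first slot, its last slot, and their relative sign. There are at most $s^{2v}$ skeletons with $v$ blocks. We will sum over all other features of an orbit before taking absolute values, which avoids a loss exponential in $\ell$.

Fix a skeleton, number its blocks, and define $\mathsf F_r,\mathsf L_r,\mathsf M_r$ as in Lemma 8. Let $u_r=|\mathsf F_r|+|\mathsf L_r|$, so that $\sum_ru_r=2v$.

A *filling* $f$ of row $r$ assigns its remaining $\ell-u_r$ slots to distinct blocks of $\mathsf M_r$, with signs if $G=B_d$. Good orbits with this skeleton correspond bijectively to choices of one filling for each row.

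The members of such an orbit are parametrized by the proper tuple $\omega\in\Omega^v$ of entries in the first slots. Let $I_r(\omega,f)\in\Omega^\ell$ be the resulting row $r$, and put
$$\xi_r(\omega)=\bigoplus_f\eta_{I_r(\omega,f)} .$$
This depends only on the entries of $\omega$ in $\mathsf F_r\cup\mathsf L_r\cup\mathsf M_r$. For general $\omega\in\Omega^v$, use the same formula if those entries form a proper tuple, and set $\xi_r(\omega)=0$ otherwise. Expanding the squared norms and summing over fillings row by row gives
$$\sum_{O\text{ with this skeleton}}\|\Xi(O)\|^2=\sum_{\omega,\omega'\text{ proper}}\ \prod_r\langle\xi_r(\omega),\xi_r(\omega')\rangle\le\sum_{\omega,\omega'\in\Omega^v}\ \prod_r|\langle\xi_r(\omega),\xi_r(\omega')\rangle| . \tag{5}$$

**Step 3: each row defines a kernel.** Fix $r$ and a proper tuple $\omega_{\mathsf M_r}$. Let $T$ be its set of axes, so $|T|\le v$. Define
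$$W(\omega_{\mathsf M_r})=\sum_{\omega_{\mathsf F_r},\,\omega_{\mathsf L_r}}\xi_r(\omega)\otimes\xi_r(\omega).$$
Let $\Gamma$ be the linear map sending an array $\eta$ to the family $(\xi_r(\omega))$, indexed by $(\omega_{\mathsf F_r},\omega_{\mathsf L_r})\in\Omega^{u_r}$.

The row $I_r(\omega,f)$ determines this index through its skeleton slots. It determines $f$ through its other slots, because $\omega_{\mathsf M_r}$ is proper. So $\Gamma$ reads each entry of the array at most once, and it is a contraction. In particular $\|W\|_{\rm HS}\le\operatorname{tr}W\le1$.

Next, $G_T$ fixes $\omega_{\mathsf M_r}$, commutes with signs, and preserves properness. Hence $\Gamma$ is $G_T$-equivariant, where $G_T$ acts on its target only through $\Omega^{u_r}$. The operator $K=\Gamma^*(\mathrm{Id}\otimes W)\Gamma$ therefore commutes with $G_T$. It satisfies
$$\langle\eta,K\eta\rangle=\|W\|_{\rm HS}^2,\qquad\|K\|_{\rm HS}\le|\Omega|^{u_r/2}\|W\|_{\rm HS}.$$
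Combining these with (1), we obtain
$$\|W\|_{\rm HS}\le A_r:=\min\{1,\ |\Omega|^{u_r/2}\rho_v\}. \tag{6}$$
If $\omega_{\mathsf M_r}$ is not proper, then $W=0$ and (6) still holds.

**Step 4: combining the rows.** Take $z_i=(\omega_i,\omega_i')$ and $a_r=\langle\xi_r(\omega),\xi_r(\omega')\rangle$. By (6),
$$\sum_{z_{\mathsf F_r},\,z_{\mathsf L_r}}a_r^2=\big\langle W(\omega_{\mathsf M_r}),W(\omega'_{\mathsf M_r})\big\rangle_{\rm HS}\le A_r^2 .$$
Lemma 8 bounds (5) by $\prod_rA_r\le\min\{1,|\Omega|^v\rho_v^q\}$. After division by $|O|\ge|\Omega|^v/2$, the skeleton contributes at most $2\min\{d^{-v},\rho_v^q\}$ to the sum in (4). Summing over skeletons proves the proposition for $B_d$ and $S_d$.

**Step 5: rotations.** Put $v=s/2$. The $O_d$-invariants in $V^{\otimes s}$ are spanned by the tensors $e_\pi$, where $\pi$ pairs the slots and $e_\pi$ is the product of the corresponding Kronecker deltas (Goodman & Wallach, 2009; Collins & Śniady, 2006).

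Their Gram matrix has nonnegative entries and diagonal $d^v$. By Wick's formula, each row sum is $\mathbb E\|Z\|^{2v}$ for $Z\sim\mathcal N(0,I_d)$, namely
$$d(d+2)\cdots(d+2v-2)\le d^ve^{v^2/d}\le\tfrac32d^v .$$
By Gershgorin's theorem, the least eigenvalue is at least $d^v/2$. Hence
$$\mathbb E\varphi^q\le2d^{-v}\sum_\pi\|\Xi(\pi)\|^2,$$
where $\Xi(\pi)\in\mathcal H^{\otimes q}$ is the contraction of $\eta^{\otimes q}$ with $e_\pi$.

By (c), a pairing with a pair inside one row contributes zero. Any other pairing is a skeleton with no slots left to fill. For it, let $\xi_r(\omega)=\eta_{I_r(\omega)}$ for all $\omega\in\Omega^v$, without a properness condition. Then $\|\Xi(\pi)\|^2$ is at most the right side of (5).

Now $u_r=\ell$ and $W=\sum_I\eta_I\otimes\eta_I$. The operator $K=\mathrm{Id}\otimes W$ commutes with all of $O_d$, so (6) holds. Step 4 gives $\|\Xi(\pi)\|^2\le\min\{1,d^v\rho_v^q\}$. There are at most $s^{2v}$ pairings, which finishes the proof. ∎

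### A.4 Constructing the tests

*Proof of Proposition 2.* If $\mathbb P=\mathbb Q$, then given the selected kernel, the original and recomputed statistics are exchangeable. The level is thus at most $1/(1+\lceil1/\alpha\rceil)$.

For power, write $\mu_k=\langle\eta,k\eta\rangle$ and $\mu=\max_k\mu_k$, so that $\rho\le\mu\le\Lambda^2$. By (B), $\mathbb EH_{12}^2\le16\Lambda^2$. The conditional mean of $H_{12}$ given $(X_1,Y_1)$ is $(k\eta)(X_1)-(k\eta)(Y_1)$. Its variance is at most $2\Lambda\|k\eta\|^2\le2\Lambda\mu_k$, since $0\preceq k\preceq\mathrm{Id}$. For $m\ge2$, the variance formula for $U$-statistics gives
$$\operatorname{Var}\widehat{\mathrm{MMD}}{}^2_u\le\frac{8\Lambda\mu_k}{m}+\frac{64\Lambda^2}{m^2}. \tag{7}$$

For large $C$, each batch estimate is within $\mu/4$ of $\mu_k$ with probability at least $3/4$. By Hoeffding's inequality, all the medians are within $\mu/4$, except with probability $|\mathcal K|e^{-R/8}\le\beta/3$. The selected kernel then has $\mu_k\ge\mu/2$. By (7), for large $C$ its final statistic exceeds $\mu/4$, except with probability $\beta/3$.

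Swapping multiplies $H_{ij}$ by $\varepsilon_i\varepsilon_j$, for independent uniform signs $\varepsilon_i$. Each recomputed statistic therefore has second moment at most $64\Lambda^2/m^2$. For large $C$, all of them are below $\mu/4$, except with probability $\beta/3$. This proves the power bound.

Finally, (7) under $(\nu,\nu)$ gives $\mathrm{sd}_0\le8/n$. Rejecting when some answer exceeds $8/n$ proves the claim about queries after the proposition. ∎

*Proof of Proposition 5.* The spaces of harmonics are inequivalent irreducibles, so Schur's lemma gives $k_\emptyset=\sum_j\|\eta_j\|^2Z_j/D_j$. Taking norms gives the formula for $\rho_t$.

We have $\|k^\circ\|_{\rm HS}=\sqrt J$ and $\eta_0=0$. Since $D_j$ increases with $j$,
$$\langle\eta,k^\circ\eta\rangle=\sum_{j\le J}\frac{\|\eta_j\|^2}{\sqrt{D_j}}\ge\rho_t-\frac{\Lambda^2}{\sqrt{D_{J+1}}}.$$
Multilinear monomials are harmonic, so $D_{J+1}\ge\binom d{J+1}$. The last term is thus $O(d^{-a-3/2})$. Theorem 3 gives $\rho_t>d^{-\epsilon}/n\ge d^{-a-1}$, so the right side is at least $\rho_t/2$ for large $d$. Apply Proposition 2 with one kernel. ∎

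*Proof of Proposition 6.* Write $\eta=\sum_{U\subseteq T^c}\eta_U(x_T)\chi_U$ and $W_j=\sum_{|U|=j}\eta_U\otimes\eta_U$. Averaging $\eta\otimes\eta$ over sign changes outside $T$ removes the cross terms between different $U$. Averaging over permutations then makes the block at $U$ equal to $W_{|U|}/\binom{d_T}{|U|}$. Hence
$$\rho_T^2=\sum_j\|W_j\|_{\rm HS}^2\Big/\binom{d_T}j .$$
Since $\|W_j\|_{\rm HS}\le\operatorname{tr}W_j=\sum_{|S\setminus T|=j}\hat\eta(S)^2$, inequality (2) follows.

The kernel $k_T^\circ$ has eigenfunctions $\chi_S$. The eigenvalue is $\binom{d_T}{|S\setminus T|}^{-1/2}$ for the $2J+2$ retained values of $|S\setminus T|$, and zero otherwise. Thus $\|k_T^\circ\|_{\rm HS}^2=2^{|T|}(2J+2)=O(1)$.

Moreover, $\langle\eta,k^\circ_T\eta\rangle$ equals the right side of (2), less terms totaling at most $\Lambda^2\binom{d_T}{J+1}^{-1/2}=O(d^{-a-3/2})$. By Theorem 3, some $T$ in the list has $\rho_T>d^{-\epsilon}/n\ge d^{-a-1}$. For this $T$ and large $d$, we get $\langle\eta,k_T^\circ\eta\rangle\ge\rho_T/2$. The list has $d^{O(1)}$ members, each a sum of $d^{O(1)}$ terms, and Proposition 2 applies. ∎

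### A.5 Miscellaneous proofs

*Proof of Lemma 7.* We use the standard classifications of irreducibles (James & Kerber, 1981; Goodman & Wallach, 2009). For these groups, all irreducibles are realizable over $\mathbb R$.

*Permutations.* Irreducibles of $S_m$ correspond to partitions $\lambda$ of $m$, and their dimensions count standard tableaux. Suppose $m\ge4h^2$. Multiplication by the sign character transposes $\lambda$, so we may assume $\lambda_1\ge\sqrt m\ge2h$.

If $\lambda_1\le m-h$, then $\lambda$ contains a diagram with $2h$ cells in the first row and $h$ cells below it. Fill the first $h$ cells of the first row. Then interleave the rest of that row with the lower cells, taken in a fixed admissible order. This gives $\binom{2h}h\ge2^h$ standard tableaux, each of which extends to $\lambda$.

Otherwise, the branching rule shows that $S_{m-h}$ fixes a nonzero vector. By Frobenius reciprocity, an irreducible with a nonzero $G_T$-fixed vector embeds in $\mathbb R^{G/G_T}\subseteq V^{\otimes|T|}$. Taking $m=d$ settles $S_d$.

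*Signed permutations.* Irreducibles correspond to pairs of partitions $\lambda$ of $d-j$ and $\mu$ of $j$. They are induced from $B_{d-j}\times B_j$, with the sign changes in the first factor acting trivially, and have dimension $\binom dj\dim\lambda\dim\mu$. Multiplication by the product of the signs exchanges $\lambda$ and $\mu$, so we may assume $j\le d/2$.

If $j\ge h$, then $\binom dj\ge2^h$. Otherwise apply the preceding argument to $\lambda$, with $m=d-j\ge4h^2$. Either $\dim\lambda\ge2^h$, or, possibly after multiplication by the sign of the permutation, $B_{d-j-h}$ fixes a nonzero vector. In the second case the level is at most $j+h\le2h$.

*Rotations.* Up to multiplication by the determinant, an irreducible has a highest weight $\lambda$ that is a partition with at most $m=\lfloor d/2\rfloor$ parts, and it embeds in $V^{\otimes|\lambda|}$. Suppose $|\lambda|>h$. The most even partition of $|\lambda|$ into at most $m$ parts is dominated by $\lambda$, so it is also a weight. It has $\min\{|\lambda|,m\}\ge h$ nonzero entries. Reflections in $O_d$ change the signs of these entries independently. This gives at least $2^h$ distinct weights, and hence dimension at least $2^h$. ∎

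*Proof of Lemma 8.* We may assume every $A_r>0$. For each $z_{\mathsf M_r}$, choose a probability mass function in $(z_{\mathsf F_r},z_{\mathsf L_r})$ that dominates $a_r^2/A_r^2$. Factor it as
$$p_r(z_{\mathsf F_r}\mid z_{\mathsf L_r},z_{\mathsf M_r})\;p'_r(z_{\mathsf L_r}\mid z_{\mathsf M_r}).$$
The product $p=\prod_rp_r$ is a probability mass function in $z$: going through the rows in increasing order, it generates each variable at its first row, given variables already generated. Likewise $p'=\prod_rp_r'$ is a probability mass function, since in decreasing order it generates each variable at its last row. By Cauchy–Schwarz,
$$\sum_z\prod_r\frac{|a_r|}{A_r}\le\sum_z\sqrt{p(z)\,p'(z)}\le1. \qquad∎$$
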